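\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On duality gaps and corrections of small support\\ for strictly feasible linear programs in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper [C.~Z\u{a}linescu, arXiv:2205.09561] shows that the value function of a conic linear program need not be lower semicontinuous, and that the duality gap in Kretschmer's example disappears when the right-hand side is changed on an arbitrarily short interval. We determine how well a gap can resist such changes. Consider a linear program with the constraint $Ax\ge b$ in $L^p[0,1]$, $1\le p<\infty$, whose value function is proper and whose constraint can be satisfied strictly almost everywhere. We prove that one can remove the gap, and make the dual solvable, by subtracting from $b$ a nonnegative function with arbitrarily small norm and support of arbitrarily small measure. An example shows that this is optimal: a solid subset of $L^p$ contains a correction for every such program if and only if it contains all functions with sufficiently small norm and support. When the slack is bounded away from zero, a correction on a set of measure at most $\varepsilon$ gives a dual solution of norm at most $(m+o(1))\varepsilon^{-1/p}$, where $m$ is a directional derivative of the dual value. Kretschmer's program gives a matching lower bound, including the constant. Strict feasibility cannot be omitted.
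\end{abstract}

\section{Introduction}

We are concerned with the pair of problems

\medskip
(P$_b$) \ minimize $\langle x,c^*\rangle$ \ s.t. \ $x\in P$, \ $Ax-b\in Q$,

\medskip
(D$_b$) \ maximize $\langle b,z\rangle$ \ s.t. \ $z\in Q^+$, \ $c^*-A^*z\in P^+$,

\medskip\noindent
and with the value function $v(b):=\val(\mathrm P_b)$. Here $X$ is a real Hausdorff locally convex space, $Y$ is a real Banach space, $A:X\to Y$ is linear and continuous, $c^*\in X^*$, and $P\subset X$, $Q\subset Y$ are convex cones with dual cones $P^+$, $Q^+$. Except in Corollary \ref{c-vec}, $Y$ is a Banach lattice and $Q=Y_+$.

Gretsky, Ostroy and Zame \cite[Lem.~1]{GOZ} asserted that a proper value function is lower semicontinuous. Z\u{a}linescu \cite{Z22} disproved this and analyzed Kretschmer's gap example \cite[Examp.~5.1]{Kre}, in which $Y=L^2[0,1]$. In that example the constraint can be satisfied with a constant positive slack, yet $\dom v$ has empty interior, $v|_{\dom v}$ is nowhere locally bounded, and there is a gap at $b=1$ \cite[Props.~7, 8]{Z22}. This gap is fragile: $v$ is subdifferentiable at $\chi_{[0,\delta]}$ for every $\delta\in{}]0,1[$ (see \cite[Prop.~9]{Z22}; the case $\delta=1/2$ is in \cite{GOZ}).

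We ask whether Kretschmer's example can be improved to a strictly feasible program whose gap survives all changes of $b$ on sets of small measure and, if not, which changes a gap can survive. Take $Y=L^p[0,1]$ with $1\le p<\infty$, denote the Lebesgue measure by $\mu$, and set
\[
U_\varepsilon:=\{q\in L^p\mid \|q\|_p\le\varepsilon,\ \mu(\{t\mid q(t)\ne0\})\le\varepsilon\}.
\]
For programs with $v$ proper and $Ax>b$ a.e.\ for some $x\in P$, the answer has three parts.

\smallskip
1) Every $U_\varepsilon$ contains some $q\ge0$ such that there is no gap at $b-q$ and (D$_{b-q}$) has optimal solutions (Theorem \ref{t-main}).

\smallskip
2) If a solid set $C\subset L^p$ contains no $U_\varepsilon$, then some program of this type has a gap at $b-q$ for all $q\in C$ (Theorem \ref{t-opt}). For instance, a gap can survive all bounded changes of $b$, as well as all changes which leave $b$ untouched on some interval.

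\smallskip
3) If the slack $Ax-b$ is bounded away from zero, a correction on a set of measure at most $\varepsilon$ produces a dual solution of norm at most $(m+o(1))\varepsilon^{-1/p}$ as $\varepsilon\to0$, where $m$ is the right derivative of $s\mapsto\val(\mathrm D_{b+s})$ at $0$. This bound is asymptotically attained for Kretschmer's program with $b(t)=t$ (Theorem \ref{t-main} and Proposition \ref{p-low}).

\smallskip
The classical theorems on subdifferentiability do not give 1). The Br{\o}ndsted--Rockafellar theorem \cite{BR} applies to the lower semicontinuous envelope of $v$, and so it says nothing about the gap; nor does it control supports. The extended Namioka--Klee theorem \cite[Prop.~3.1]{RS} applies on the interior of $\dom v$, which may be empty. Under Slater-type conditions one can close a gap by changing the dual problem, using finitely additive multipliers \cite{RW} or additional terms in the Lagrangian \cite{HKL}; here the dual feasible set is kept. The closest ideas known to us are exact penalization and the relaxation of the transport problem in \cite{BLS}; they are discussed in Section \ref{s-com}.

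Section \ref{s-conv} contains the main argument, which concerns increasing convex functions on Banach lattices. It is applied to linear programs in Section \ref{s-corr}. In Section \ref{s-ex} we prove 2) and show that strict feasibility is needed, while the lower bound from 3) is obtained in Section \ref{s-kre}.

\smallskip
We end this section with notation and two known facts. The terminology of convex analysis is that of \cite{Z02}. In particular, $\overline f$ is the lower semicontinuous (l.s.c.) envelope of $f:Y\to\overline\R$, and $\overline f=f^{**}$ when $f$ is convex and $\overline f$ is proper. The function $v$ is convex and increasing, $\val(\mathrm D_b)=v^{**}(b)$, and
\begin{equation}\label{e-sub}
\partial v(b)\ne\emptyset\ \Leftrightarrow\ [\val(\mathrm P_b)=\val(\mathrm D_b)\in\R\text{ and (D$_b$) has optimal solutions}].
\end{equation}
In this case $\partial v(b)$ is the set of optimal solutions of (D$_b$); see \cite[Prop.~3]{Z22}. If $f$ is proper and convex, $y\in\dom f$, and $g:Y\to\R$ is continuous and sublinear, then
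\begin{equation}\label{e-sum}
[\forall u\in Y: f(y)\le f(y-u)+g(u)]\ \Rightarrow\ [\exists z\in\partial f(y),\ \forall u\in Y:\langle u,z\rangle\le g(u)].
\end{equation}
This follows from the Moreau--Rockafellar sum rule \cite[Th.~2.8.7]{Z02} for $f+g(y-\cdot)$, which does not require $f$ to be l.s.c.

A \emph{function space} over a probability space $(T,\mathcal A,\mu)$ is a Banach lattice which is an order ideal of $L^1(\mu)$; the spaces $L^p(\mu)$ are examples. We write $e_0$ for the constant function $1$, $p'$ for the conjugate exponent of $p$, and $[y>0]$ for $\{t\mid y(t)>0\}$, with similar notation for other relations. In a function space, $b$ is \emph{strictly feasible} if $Ax>b$ a.e.\ for some $x\in P$, and \emph{uniformly strictly feasible} if $Ax\ge b+\kappa e_0$ for some $x\in P$ and $\kappa>0$. A set $C\subset Y$ is \emph{solid} if $q\in C$ and $|q'|\le|q|$ imply $q'\in C$.

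\section{Some properties of increasing convex functions}\label{s-conv}

In this section $Y$ is a Banach lattice and $f:Y\to\overline\R$ is proper, convex and increasing. No semicontinuity is assumed. The first lemma uses the classical argument for the continuity of positive linear functionals.

\begin{lemma}\label{l-env}
For every $y\in Y$ one has
\begin{equation}\label{e-env}
\overline f(y)=\sup_{\rho>0}\ \inf\{f(y-q)\mid q\ge0,\ \|q\|\le\rho\}>-\infty.
\end{equation}
Consequently, $\overline f$ is proper and increasing, and $\overline f=f^{**}$.
\end{lemma}

Proof. For $y'\in Y$ and $q:=(y-y')_+$ one has $f(y-q)\le f(y')$ and $\|q\|\le\|y-y'\|$; this gives the equality. Assume that $\overline f(y)=-\infty$. Then there are $q_n\ge0$ with $\|q_n\|\le2^{-n}$ and $f(y-q_n)\le-n$. Hence $f(y-\sum_kq_k)\le-n$ for all $n$, contradicting the properness of $f$. \eop

In particular, $v$ is proper if and only if the dual problem has feasible solutions.

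Ekeland's principle \cite{Eke} cannot be applied to $f$ with the norm distance. We use instead a nonsymmetric distance adapted to the order. Having $e\in Y_+$, set
\[
d(q,q'):=\|q-q'\|+\inf\{\delta\ge0\mid q-\delta e\le q'\}\in[0,\infty]\qquad(q,q'\in Y_+).
\]
Because $Y_+$ is closed, the infimum is at most $\delta\in\R_+$ exactly when $q-\delta e\le q'$. Hence $d(q,\cdot)$ is l.s.c. Moreover, $d$ satisfies the triangle inequality, and $d(q,q')=0$ iff $q=q'$. The iteration in the next proof is the usual one (see \cite{Eke,BB}, and \cite{Cob} for quasi-metrics). Monotonicity and convexity take the place of lower semicontinuity when passing to the limit.

\begin{lemma}\label{l-eke}
Assume that $e\ge0$ and $b+e\in\dom f$. Let $N:Y_+\to\R$ be continuous and such that $J(q):=f(b-q)+N(q)$ is bounded below on $Y_+$. Then for all $q_0\in Y_+$ and $\gamma>0$ there exists $q\in Y_+$ such that
\begin{gather}
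J(q)+\gamma d(q_0,q)\le J(q_0),\label{e-ek1}\\
\forall q'\in Y_+:\ J(q)\le J(q')+\gamma d(q,q').\label{e-ek2}
\end{gather}
\end{lemma}

Proof. The function $J$ is finite because $f(b-q)\le f(b+e)$. Set
\[
S(q):=\{q'\in Y_+\mid J(q')+\gamma d(q,q')\le J(q)\}.
\]
Then $q\in S(q)$, and $S(q')\subset S(q)$ for $q'\in S(q)$. Starting from $q_0$, choose $q_{n+1}\in S(q_n)$ with $J(q_{n+1})\le\inf_{S(q_n)}J+2^{-n}$. The sequence $(J(q_n))$ decreases to some $\ell\in\R$, and
\[
d(q_n,q_k)\le\delta_n:=(J(q_n)-\ell)/\gamma\quad(k\ge n),\qquad\delta_n\to0.
\]
Hence $(q_n)$ converges in norm to some $q\in Y_+$, and $d(q_n,q)\le\delta_n$. For $n$ so large that $\delta_n\le1$ one gets
\[
b-q\le b-q_n+\delta_ne\le(1-\delta_n)(b-q_n)+\delta_n(b+e),
\]
whence $f(b-q)\le(1-\delta_n)f(b-q_n)+\delta_nf(b+e)$. Since $f(b-q_n)\to\ell-N(q)$, it follows that $J(q)\le\ell$. Therefore $q\in S(q_n)$ for every $n$; for $n=0$ this is (\ref{e-ek1}).

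If $q'\in S(q)$, then $q'\in S(q_n)$, and so $J(q')\ge J(q_{n+1})-2^{-n}$, for every $n$. Hence $J(q')\ge\ell\ge J(q)$, which forces $d(q,q')=0$. Thus $S(q)=\{q\}$, and (\ref{e-ek2}) follows. \eop

In the next result, the quantity $\sup_n\langle e\wedge nq,\varphi\rangle$ measures the support of $q$. It is important for Section \ref{s-corr} that $\lambda$ does not depend on $K$.

\begin{theorem}\label{t-lat}
Let $\varphi\in Y^*$ be positive, $e\ge0$ and $b+e\in\dom f$. Set
\[
m:=\inf_{s>0}\frac{\overline f(b+se)-\overline f(b)}s\in\R_+.
\]
For every $\theta>0$ there exists $\lambda>0$ such that for every $K>0$ one can find $q\in Y_+$ and $z\in\partial f(b-q)$ with the following properties:

\emph{(i)} $\|q\|\le\theta$ and $|f(b-q)-\overline f(b)|\le\theta$;

\emph{(ii)} $K\sup_{n\ge1}\langle e\wedge nq,\varphi\rangle\le m+\theta$;

\emph{(iii)} $\langle e,z\rangle\le m+\theta$, and $0\le\langle u,z\rangle\le K\langle u,\varphi\rangle+\lambda\|u\|$ for all $u\in Y_+$.
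\end{theorem}

Proof. We may assume that $\theta\le1$. Set $\gamma:=\theta/(2+2\|e\|)<1$. By Lemma \ref{l-env}, $\overline f$ is finite on the segment joining $b$ and $b+e$. Choose $s\in{}]0,1]$ for which the quotient defining $m$ is less than $m+\theta/2$. Then choose $\eta\in{}]0,\theta/4]$ so small that
\begin{equation}\label{e-eta}
s':=s-3\eta/\gamma>0,\qquad\overline f(b+se)-\overline f(b)+5\eta\le s'(m+\theta/2).
\end{equation}
Because $\overline f(b)=f^{**}(b)$, there exists $z_0\in Y^*$ with $\langle b,z_0\rangle-f^*(z_0)\ge\overline f(b)-\eta$. With $\lambda_0:=\|z_0\|$ one has
\begin{equation}\label{e-min}
\forall u\in Y:\ f(b-u)\ge\overline f(b)-\eta-\lambda_0\|u\|.
\end{equation}
Set $\lambda:=2\lambda_0+2$.

Fix now $K>0$, and consider $N(q):=K\langle q,\varphi\rangle+(2\lambda_0+1)\|q\|$ and the corresponding function $J$ from Lemma \ref{l-eke}. By (\ref{e-min}),
\begin{equation}\label{e-coer}
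\forall q\in Y_+:\ J(q)\ge\overline f(b)-\eta+(\lambda_0+1)\|q\|.
\end{equation}
Using (\ref{e-env}) at $b$ and at $b+se$, and adding the two positive vectors so obtained, we find $q_0\ge0$ with
\[
N(q_0)\le\eta,\quad f(b-q_0)\le\overline f(b)+\eta,\quad f(b+se-q_0)\le\overline f(b+se)+\eta.
\]
In particular, $J(q_0)\le\overline f(b)+2\eta$. Let $q$ be given by Lemma \ref{l-eke} and set $b':=b-q$. From (\ref{e-ek1}) and (\ref{e-coer}) one gets
\begin{equation}\label{e-close}
(\lambda_0+1)\|q\|+\gamma d(q_0,q)\le3\eta.
\end{equation}
Together with (\ref{e-min}), this gives $\overline f(b)-4\eta\le f(b')\le J(q)\le\overline f(b)+2\eta$. Hence (i) holds.

By (\ref{e-close}) one also has $q_0-(3\eta/\gamma)e\le q$, that is, $b'+s'e\le b+se-q_0$. Therefore
\[
f(b'+s'e)-f(b')\le\overline f(b+se)-\overline f(b)+5\eta.
\]
Using (\ref{e-eta}) and the convexity of $f$, we obtain
\begin{equation}\label{e-slope}
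\forall\delta\in{}]0,s']:\ f(b'+\delta e)-f(b')\le\delta(m+\theta/2).
\end{equation}

We test (\ref{e-ek2}) first with a truncation of $q$. For $\delta\in{}]0,s']$ take $q':=(q-\delta e)_+=q-q\wedge\delta e$. Then $b-q'\le b'+\delta e$, $\|q'\|\le\|q\|$ and $\gamma d(q,q')\le\gamma\delta(\|e\|+1)=\delta\theta/2$. Hence
\[
K\langle q\wedge\delta e,\varphi\rangle\le N(q)-N(q')\le f(b-q')-f(b')+\delta\theta/2\le\delta(m+\theta).
\]
Taking $\delta:=1/n$ gives $K\langle e\wedge nq,\varphi\rangle\le m+\theta$ for all large $n$. The left-hand side increases with $n$, and so (ii) holds.

We test (\ref{e-ek2}) next with $q':=q+u_+$, where $u\in Y$. Then $d(q,q')=\|u_+\|$, and so
\[
f(b')\le f(b'-u_+)+g(u)\le f(b'-u)+g(u),\quad\text{where }g(u):=K\langle u_+,\varphi\rangle+\lambda\|u_+\|.
\]
The function $g$ is continuous and sublinear. By (\ref{e-sum}) there exists $z\in\partial f(b')$ majorized by $g$. Evaluating at $u$ and $-u$ for $u\ge0$ gives the second part of (iii). The first part follows from (\ref{e-slope}) and the subgradient inequality. \eop

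\begin{corollary}\label{c-lus}
Let $Y$ be a function space, and assume that $b+e\in\dom f$ for some $e\in Y$ with $e>0$ a.e. Then for every $\varepsilon>0$ there exists $q\in Y_+$ such that
\[
\mu([q>0])\le\varepsilon,\quad\|q\|\le\varepsilon,\quad|f(b-q)-\overline f(b)|\le\varepsilon,\quad\partial f(b-q)\ne\emptyset.
\]
\end{corollary}

Proof. The functional $\varphi:y\mapsto\int y\,d\mu$ is positive, hence continuous, on $Y$. By monotone convergence,
\begin{equation}\label{e-supp}
\sup_{n\ge1}\langle e\wedge nq,\varphi\rangle=\int_{[q>0]}e\,d\mu\qquad(q\in Y_+).
\end{equation}
Choose $\kappa>0$ with $\mu([e<\kappa])\le\varepsilon/2$, and apply Theorem \ref{t-lat} with $\theta:=\varepsilon$ and $K:=2(m+\varepsilon)/(\kappa\varepsilon)$. Then $\mu([q>0])\le\varepsilon/2+\kappa^{-1}\int_{[q>0]}e\,d\mu\le\varepsilon$. \eop

\section{Corrections of the right-hand side}\label{s-corr}

For $Y=L^p(\mu)$ with $1\le p<\infty$, the size of the dual solutions obtainable by a correction on a set of measure at most $\varepsilon$ is described by
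\[
R(b,\varepsilon):=\inf\{\|z\|_{p'}\mid z\in\partial v(b'),\ b'\le b,\ \mu([b'\ne b])\le\varepsilon\}.
\]

\begin{theorem}\label{t-main}
Let $Y$ be a function space, $Q=Y_+$, and assume that $v$ is proper.

\emph{(i)} If $b$ is strictly feasible, then for every $\varepsilon>0$ there exists $b'\le b$ such that \emph{(D$_{b'}$)} has optimal solutions, $\val(\mathrm P_{b'})=\val(\mathrm D_{b'})$, and
\[
\mu([b'\ne b])\le\varepsilon,\quad\|b-b'\|\le\varepsilon,\quad|\val(\mathrm P_{b'})-\val(\mathrm D_b)|\le\varepsilon.
\]

\emph{(ii)} If $Y=L^p(\mu)$ with $1\le p<\infty$ and $b$ is uniformly strictly feasible, then
\[
\limsup_{\varepsilon\to0+}\varepsilon^{1/p}R(b,\varepsilon)\le m(b):=\inf_{s>0}\frac{\val(\mathrm D_{b+se_0})-\val(\mathrm D_b)}s<\infty.
\]
\end{theorem}

Proof. By Lemma \ref{l-env}, $\overline v(y)=\val(\mathrm D_y)$ for all $y\in Y$.

(i) Take $x\in P$ with $e:=Ax-b>0$ a.e. Then $b+e\in\dom v$, and the conclusion follows from Corollary \ref{c-lus} and (\ref{e-sub}).

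(ii) Take $\kappa>0$ with $b+\kappa e_0\in\dom v$. Fix $\theta>0$ and set $M:=m(b)+\theta$. Apply Theorem \ref{t-lat} to $f:=v$, with $\varphi$ the integral, $e:=\kappa e_0$, and $\kappa\theta$ in place of $\theta$; here $m=\kappa m(b)$. Let $\lambda$ be the resulting constant. For $\varepsilon>0$, let $q$ and $z$ correspond to $K:=M/\varepsilon$.

Assertion (ii) of that theorem and (\ref{e-supp}) give $\mu([q>0])\le\varepsilon$. Assertion (iii) gives $z\ge0$ and $\int z\,d\mu\le M$. Used for functions $u\ge0$ vanishing outside $[z>K]$, it also gives $\|(z-K)_+\|_{p'}\le\lambda$. Hence
\[
R(b,\varepsilon)\le\|z\|_{p'}\le\|z\wedge K\|_{p'}+\lambda\le K^{1/p}M^{1/p'}+\lambda=M\varepsilon^{-1/p}+\lambda.
\]
Since $\lambda$ does not depend on $\varepsilon$, the upper limit is at most $m(b)+\theta$, and $\theta>0$ is arbitrary. \eop

Neither the closedness of $P$ nor the completeness of $X$ was used. The theorem does not assert that (P$_{b'}$) has optimal solutions. Its qualitative conclusion extends to systems of inequalities and to pointwise semidefinite constraints, as the next result shows.

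\begin{corollary}\label{c-vec}
Let $\mu$ be a probability measure, $E$ a Banach space, and $\Gamma\subset E$ a closed convex cone with nonempty interior. Take $Y:=L^p(\mu;E)$ with $1\le p<\infty$ and $Q:=\{y\in Y\mid y(t)\in\Gamma\text{ a.e.}\}$. Assume that $v$ is proper and $(Ax-b)(t)\in\operatorname{int}\Gamma$ a.e.\ for some $x\in P$. Then for every $\varepsilon>0$ there exists $b'\in b-Q$ with $\mu([b'\ne b])\le\varepsilon$, $\|b-b'\|\le\varepsilon$ and $\partial v(b')\ne\emptyset$.
\end{corollary}

Proof. Choose $\omega\in E$ such that the closed ball with center $\omega$ and radius $1$ lies in $\Gamma$; then $\xi+\|\xi\|\omega\in\Gamma$ for all $\xi\in E$. The function $f(u):=v(b+u\omega)$ is proper, convex and increasing on $L^p(\mu)$. It is finite at the a.e.\ positive function
\[
e(t):=(1+\|\omega\|)^{-1}\min\{1,\operatorname{dist}((Ax-b)(t),E\setminus\Gamma)\}.
\]
Apply Corollary \ref{c-lus} to $f$ at $0$, with $\varepsilon/(1+\|\omega\|)$ in place of $\varepsilon$, to get $q\ge0$ and $z\in\partial f(-q)$. Then $b':=b-q\omega$ satisfies the two estimates. For $y\in Y$ and $u(t):=\|y(t)-b'(t)\|$ one has $y-(b'-u\omega)\in Q$, whence
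\[
v(y)\ge f(-q-u)\ge v(b')-\|z\|\,\|y-b'\|.
\]
Therefore $\partial v(b')\ne\emptyset$ by (\ref{e-sum}). \eop

\section{Two examples}\label{s-ex}

From now on $Y:=L^p:=L^p[0,1]$ with $1\le p<\infty$, $Q:=L^p_+$, and $\mu$ is the Lebesgue measure. In both examples $X:=\ell_2$ and $P:=(\ell_2)_+$.

The first value function has the same domain as Kretschmer's (see \cite[Lem.~6]{Z22}). It has a gap at every nonzero right-hand side which lacks a prescribed singularity.

\begin{example}\label{ex-w}
Fix $w\in L^p_+$ and set
\[
W:=\{y\in L^p\mid\exists\tau>0:\esssup(y+\tau w)<\infty\}.
\]
Let $(h_n)_{n\ge2}\subset L^\infty$ be dense in $L^p$, set $s_n:=2^{-n}/(1+\|h_n\|_\infty)$, and define
\[
Ax:=x_1e_0+\sum_{n\ge2}s_nx_n\Big(h_n-\frac wn\Big),\qquad\langle x,c^*\rangle:=x_1+\int_0^1Ax.
\]
Then $A$ is compact, $v$ is proper, $\dom v=\{y\in L^p\mid\esssup y<\infty\}$, and all elements of $\dom v$ are uniformly strictly feasible. For $b\in\dom v\setminus W$ both problems have optimal solutions, and
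\[
\val(\mathrm P_b)=2(\esssup b)_+,\qquad\val(\mathrm D_b)=\int_0^1b.
\]
Moreover, $\val(\mathrm P_b)>\val(\mathrm D_b)$ for every $b\in L^p\setminus(W\cup\{0\})$.
\end{example}

Proof. Set $a_n:=h_n-w/n$. The operator $A$ is compact because $\sum s_n\|a_n\|_p<\infty$. Every tail of $(h_n)$ is dense in $L^p$ and $\|a_n-h_n\|_p\to0$; hence $(a_n)$ is dense, too.

A function $z\in L^{p'}_+$ is dual feasible iff $\int z\le2$ and $\int a_n(e_0-z)\ge0$ for all $n\ge2$. By density, this happens iff $z=e_0$. So $v$ is proper, and for every $b\in L^p$ the dual value is $\int b$ and is attained.

For $x\in P$ one has
\[
Ax\le2\|x\|e_0-\tau(x)w,\quad\text{where }\tau(x):=\sum_{n\ge2}s_nx_n/n\ge0.
\]
As $A(P)$ contains all nonnegative constants, the assertions on $\dom v$ follow.

Take $b\in\dom v\setminus W$. Every feasible $x$ satisfies $\tau(x)=0$, that is, $x_n=0$ for $n\ge2$. Thus (P$_b$) consists in minimizing $2x_1$ subject to $x_1\ge(\esssup b)_+$, which gives its value and an optimal solution. If $\esssup b>0$, then $2\esssup b>\int b$. If $b\le0$ and $b\ne0$, then $0>\int b$. Finally, for $b\notin\dom v$ the primal value is $\infty$, while the dual value is finite. \eop

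For instance, $w(t):=(t\log^2(2/t))^{-1/p}$ belongs to $L^p$ but to no $L^r$ with $r>p$. Then $W$ is disjoint from all these spaces, and so there is a gap at every nonzero $b\in\bigcup_{r>p}L^r$. By varying $w$ we obtain an exact converse of Theorem \ref{t-main}(i).

\begin{theorem}\label{t-opt}
Let $C\subset L^p[0,1]$ be solid, where $1\le p<\infty$. The following assertions are equivalent:

\emph{(a)} $U_\varepsilon\subset C$ for some $\varepsilon>0$;

\emph{(b)} for all data $X,P,A,c^*$ with $v$ proper and every strictly feasible $b$, there exists $q\in C$ with $\partial v(b-q)\ne\emptyset$;

\emph{(c)} for $X=\ell_2$, $P=(\ell_2)_+$, all data $A,c^*$ with $A$ compact and $v$ proper, and every uniformly strictly feasible $b$, there exists $q\in C$ with $\val(\mathrm P_{b-q})=\val(\mathrm D_{b-q})$.
\end{theorem}

Proof. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) follow from Theorem \ref{t-main}(i) and (\ref{e-sub}).

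Assume that (a) fails. Take $q_0\in L^p\setminus C$ and set $b:=-e_0-|q_0|$. Then $|b|\ge1$, and $b\notin C$ because $C$ is solid. Since $C$ contains no $U_\varepsilon$ and $|b|^p$ is integrable, for each $n\ge1$ there exists $q_n\notin C$ such that
\[
\|q_n\|_p+\|b\chi_{S_n}\|_p\le2^{-n},\quad\text{where }S_n:=[q_n\ne0].
\]
Consider Example \ref{ex-w} for
\[
w:=\sum_{n\ge1}n\big(|q_n|+|b|\chi_{S_n}\big)\in L^p_+.
\]
The point $x=0$ shows that $b$ is uniformly strictly feasible.

Let $q\in L^p$ be such that there is no gap at $b-q$; we show that $q\notin C$. This is clear if $q=b$. Otherwise $b-q\in W$, and so $b-q+\tau w\le M$ for some $\tau,M>0$. Take $n$ with $\tau n\ge M+1$. Almost everywhere on $S_n$ one has
\[
q\ge-|b|-M+\tau w\ge-(M+1)|b|+\tau n(|q_n|+|b|)\ge|q_n|.
\]
Hence $|q|\ge|q_n|$ a.e.\ on $[0,1]$, and so $q\notin C$. Therefore (c) fails. \eop

To illustrate, fix a set $G$ of positive measure. Let $C$ consist of all $q\in L^p$ which belong to some $L^r$ with $r>p$, or vanish a.e.\ on $G$, or vanish a.e.\ on some nondegenerate interval. This set is solid. It contains no $U_\varepsilon$, because there are dense open sets of arbitrarily small measure which meet $G$ in positive measure, and each of them is the set $[q\ne0]$ for some $q\in L^p\setminus\bigcup_{r>p}L^r$ of arbitrarily small norm. So a single uniformly strictly feasible program has a gap which survives all three kinds of corrections.

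The second example shows that Theorem \ref{t-main}(i) is false without strict feasibility, even for corrections of arbitrary sign and norm.

\begin{example}\label{ex-strict}
Let $(h_n)_{n\ge1}$ be a dense sequence in $L^p_+$, set $s_n:=2^{-n}/(1+\|h_n\|_p)$, and define
\[
Ax:=-\sum_{n\ge1}s_nx_n\Big(h_n+\frac{e_0}n\Big),\qquad\langle x,c^*\rangle:=\int_0^1Ax,\qquad b:=-\chi_{[0,1/2]}.
\]
Then $v$ is proper and $\dom v=-L^p_+$. For every $b'\in\dom v$ with $\mu([b'\ne b])<1/2$ one has $\val(\mathrm P_{b'})=0>\val(\mathrm D_{b'})$.
\end{example}

Proof. Since $0\in A(P)\subset-L^p_+$, one has $\dom v=-L^p_+$. A function $z\in L^{p'}_+$ is dual feasible iff $\int(h_n+e_0/n)(z-e_0)\ge0$ for all $n$, that is, iff $z\ge e_0$. Hence $v$ is proper and $\val(\mathrm D_{b'})=\int b'$ for $b'\le0$.

Let $b'$ be as in the statement. It takes each of the values $-1$ and $0$ on a set of positive measure; in particular, $\int b'<0$. For $x\in P\setminus\{0\}$ the function $Ax$ is bounded above by a negative constant. So $x=0$ is the only feasible solution of (P$_{b'}$). \eop

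\section{A lower bound for Kretschmer's gap example}\label{s-kre}

Kretschmer's data, with the parameter $\alpha>0$ used in \cite[Sect.~5]{Z22}, are $X:=L^2\times\R$, $P:=L^2_+\times\R_+$ and
\[
A(x,r)(t):=\int_t^1x(s)\,ds+r,\qquad\langle(x,r),c^*\rangle:=\int_0^1tx(t)\,dt+\alpha r.
\]
The original example has $\alpha=2$ and $p=2$. Since $A$ maps $X$ continuously into $C[0,1]$, we may take any $p\in[1,\infty[$. The value function is proper, and the dual problem is

\medskip
(D$_b$) \ maximize $\int_0^1bz$ \ s.t. \ $z\in L^{p'}_+$, \ $\int_0^tz\le t$ for $t\in[0,1]$, \ $\int_0^1z\le\alpha$.

\medskip\noindent
We consider the uniformly strictly feasible right-hand side $e_1(t):=t$.

\begin{proposition}\label{p-low}
Let $\varepsilon\in{}]0,1[$ and let $b'\in L^p$ satisfy $\mu([b'\ne e_1])\le\varepsilon$. Then every optimal solution $z$ of \emph{(D$_{b'}$)} vanishes a.e.\ on $[b'=e_1]$ and satisfies
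\[
\|z\|_{p'}\ge\min\{\alpha,1-\varepsilon\}\,\varepsilon^{-1/p}.
\]
Moreover,
\[
\lim_{\varepsilon\to0+}\varepsilon^{1/p}R(e_1,\varepsilon)=m(e_1)=\min\{\alpha,1\}.
\]
\end{proposition}

Proof. Set $G:=[b'=e_1]$, $G_t:=G\cap{}]t,1]$ and $\tau:=\sup\{t\in[0,1]\mid\mu(G_t)>0\}$. Then $\tau\ge\mu(G)\ge1-\varepsilon$. For $t\in[0,\tau[$ set $k_t:=\chi_{G_t}/\mu(G_t)$; one has $\int k_t=1$ and $\int b'k_t>t$.

Assume that $\beta:=\int_{G\cap[0,t]}z>0$ for some $t<\tau$, and consider $z':=z-z\chi_{G\cap[0,t]}+\beta k_t\ge0$. One has $\int_0^sz'\le\int_0^sz$ for all $s\in[0,1]$, and so $z'$ is feasible. Furthermore,
\[
\int b'(z'-z)=\beta\int b'k_t-\int_{G\cap[0,t]}e_1z>\beta t-\beta t=0.
\]
This contradicts the optimality of $z$. Hence $z=0$ a.e.\ on $G$.

Assume now that $\int z<\min\{\alpha,\tau\}$, and take $t$ strictly between these numbers. The function $z':=z+(t-\int z)k_t$ equals $z$ on $[0,t]$ and has integral $t<\alpha$, and so it is feasible. Again $\int b'z'>\int b'z$, a contradiction. Therefore, by H\"older's inequality,
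\[
\min\{\alpha,1-\varepsilon\}\le\int z=\int_{[0,1]\setminus G}z\le\varepsilon^{1/p}\|z\|_{p'}.
\]

Set $a:=\min\{\alpha,1\}$. Every dual feasible function has integral at most $a$, and $a(1-\eta)^{-1}\chi_{[\eta,1]}$ is dual feasible for $\eta\in[0,1[$. Letting $\eta\to1$ one gets $\val(\mathrm D_{e_1+se_0})=a(1+s)$ for $s\ge0$, whence $m(e_1)=a$. The last assertion now follows from the lower bound and Theorem \ref{t-main}(ii). \eop

Thus both the exponent and the constant in Theorem \ref{t-main}(ii) are optimal. The same program excludes two simpler ways of correcting $b$.

First, the modifications in \cite{GOZ} and \cite[Prop.~9]{Z22} replace $b$ by $b\chi_G$. This is not sufficient in general, because (D$_{e_1\chi_G}$) has no optimal solution when $\mu(G)>0$. Indeed, by Proposition \ref{p-low} such a solution would vanish on $G$ and have value $0$, whereas $\min\{\alpha,1\}\chi_G$ is feasible and has positive value.

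Second, one cannot raise $b$ instead of lowering it. Let $\alpha>1$ and $e_1\le b'\in\dom v$. Every feasible pair $(x,r)$ has $r=A(x,r)(1)\ge1$, and so $\val(\mathrm P_{b'})$ exceeds the primal value for the parameter $1$ by at least $\alpha-1$. The dual problems for the parameters $\alpha$ and $1$ coincide. By weak duality, the gap at $b'$ is at least $\alpha-1$.

\section{Some comments on related results}\label{s-com}

1) Theorem \ref{t-main}(i) contains Lusin's theorem on $[0,1]$. Take Kretschmer's operator and cost with $\alpha=1$, but with $P:=X$. Then $\langle(x,r),c^*\rangle=\int A(x,r)$, and $e_0$ is the only dual feasible function. If there is no gap at $b'$, there are continuous functions $u_n\ge b'$ with $\int(u_n-b')\to0$. Hence $b'$ is a.e.\ equal to the upper semicontinuous function $\inf_nu_n$. Every $b\in L^\infty$ is strictly feasible. Applying the theorem to $b$ and $-b$, one finds a set of measure arbitrarily close to $1$ on which the restriction of $b$ is continuous.

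\smallskip
2) The function $J$ in the proof of Theorem \ref{t-lat} charges a price of at least $K$ per unit for violating the constraint. In several well-known models, a minimizer of such a penalized problem violates a proportion $O(1/K)$ of the constraints. This is the quantile property of conditional value-at-risk \cite{RU} and the $\nu$-property of support vector machines \cite{SSWB}, and our truncation step uses the same idea. If $J$ has a minimizer, for instance when $f$ is l.s.c.\ and $Y$ is reflexive, one can dispense with Lemma \ref{l-eke}. In the presence of a gap it may have none. In Example \ref{ex-w} one has $J(q)\ge\int b+\|q\|$ for $K\ge1$, while $\inf J=\int b$ by (\ref{e-env}); so the infimum is attained only if there is no gap at $b$.

\smallskip
3) For the transport problem with a Borel cost taking values in $[0,\infty]$, Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS} identify the dual value with the limit, as $\varepsilon\to0$, of the primal values obtained by leaving a mass $\varepsilon$ untransported. Theorem \ref{t-main}(i), for strictly feasible inequality constraints, also represents the dual value as a limit of values of relaxed primal problems. In addition, each of these relaxed problems has no gap and has a solvable dual.

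\end{document}
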